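# SHARP RATE OF APPROXIMATION BY FLOWS FOR STRONG AND VISCOSITY SOLUTIONS OF THE EIKONAL EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solution of the eikonal equation can be approximated by integrating its cost along the flow of a learned vector field. The known rate covers only strong solutions, and it is a target-dependent power, at most 1/4, of the error in the field. We raise this exponent to the optimal value 1 and determine the worst-case error exactly, at every depth and in every dimension. We then prove a linear rate for all viscosity solutions with semiconcave cost. There the optimal field is discontinuous, and its approximation is measured in a graph distance weaker than the uniform norm. The constant is at most linear in the dimension, and the estimate extends to networks with finitely many layers. A counterexample shows that semiconcavity cannot be replaced by Lipschitz continuity.

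## 1 INTRODUCTION

A residual network with many layers can be modelled by an ordinary differential equation, with the time horizon playing the role of depth. The resulting flows are dense in large function spaces (Li et al., 2022; Ruiz-Balet and Zuazua, 2023). Rates of approximation are harder to obtain, because they require a target space suited to the dynamics.

The paper *Rate of approximation by flows: a case study on the eikonal equation* (Anonymous, n.d.), called the *case study* below, proposes such a space. It consists of strong solutions of $|\nabla u|=f$, $u(0)=0$, with $f$ Lipschitz and $a\le f\le b$. An approximant follows a normalized field for time $T$, stops within distance $\varepsilon$ of the source, and returns the accumulated cost.

Put $\kappa=b/a$. Suppose that $\tilde V_u=-|x|\nabla u/|\nabla u|$ is $L$-Lipschitz and can be uniformly approximated with error $E$. Theorem 2.1 of the case study bounds the $L^1$ error on the unit ball by

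$$C_1(\kappa-T)_+^2+C_2(4E)^{\gamma}+C_3\varepsilon,\qquad \gamma=\frac1{\kappa(L+1)+2},\tag{1}$$

provided that $(2\kappa^2+\kappa)(4E)^\gamma<\varepsilon<1$. Since $\kappa,L\ge1$, we have $\gamma\le1/4$. Solutions whose characteristics meet are left open there, although they arise even for smooth costs.

Our contributions are the following.

- For strong solutions we replace the rate $O(E^\gamma)$ by the optimal rate $O(E)$, with no Lipschitz assumption on $f$ or $\tilde V_u$. We also find the exact worst-case error as a function of $T$ and $\varepsilon$.
- For viscosity solutions with semiconcave cost we prove a linear rate in a graph distance. It holds for every family of fields, whatever their Lipschitz constants. This is the main part of the paper.
- We obtain the same estimate for $N$ residual blocks, with an additional error of order $1/N$.

## 2 RELATED WORK

**Approximation rates of flows** Li et al. (2022) obtain rates in one dimension, and Ruiz-Balet and Zuazua (2023) treat general $L^2$ targets. Cheng et al. (2026) identify the minimal time needed to approximate a diffeomorphism with a sub-Finsler distance. These works concern the terminal map of a time-dependent flow. For the hypothesis space studied here, (1) is the only previous rate we know.

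**Approximate optimal feedback** Comparing the cost of a trajectory with the decrease of the value function is the classical verification argument. Kunisch and Vásquez-Varas (2023) bound the excess cost by the squared feedback error for $C^1$ value functions and quadratic control costs. Our upper bound for strong solutions adapts that idea to a singular source. For semiconcave value functions they prove $L^p$ convergence of the feedback obtained by mollification. Jones and Peet (2025) bound suboptimality by the $W^{1,\infty}$ error in the value function, and Ancona and Bressan (2007) construct nearly optimal discontinuous feedbacks. These results require either uniform closeness or a specially constructed feedback. Our viscosity estimate applies to every field near the convexified graph of the optimal one.

**Gradient flows of distance functions** We use semiconcavity estimates (Cannarsa and Sinestrari, 2004), the generalized gradient flow of a distance function (Albano et al., 2013), and a measure contraction argument in the spirit of Ohta (2007). Our monotone quantity is modelled on the comparison angles of Alexandrov geometry (Petrunin, 2007). The new step is to show that it stays almost monotone, with errors that can be summed over scales, when the field is evaluated at wrong nearby points.

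## 3 APPROXIMATION RESULTS

### 3.1 TARGET SPACE

Fix $d\ge2$ and $0<a\le b$, and put $\kappa=b/a$. The source is the origin, $B_R$ is the open ball of radius $R$ around it, and $\mu$ is the uniform probability measure on $B_1$. A *cost* is a continuous function $f:\mathbb R^d\to[a,b]$. Define

$$\rho_w(y)=\min\Big\{\int_0^1 f(z)|\dot z|\,dt:\ z(0)=w,\ z(1)=y\Big\},\qquad u=\rho_0,\tag{2}$$

where the minimum is over Lipschitz curves. Then $u$ is the viscosity solution of the one-source eikonal equation. We consider two target spaces:

- $\Sigma_1$ consists of those $u$ that are $C^1$ away from the origin.
- $\Sigma_2(\Lambda)$ consists of those $u$ for which $f-\frac\Lambda2|x|^2$ is concave.

The space $\Sigma$ of the case study, restricted to costs in $[a,b]$, is the subset of $\Sigma_1$ with Lipschitz cost (Lemma A.1). The space $\Sigma_2(\Lambda)$ includes every $C^2$ cost with $D^2f\le\Lambda I$ and imposes no condition on $u$.

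### 3.2 HYPOTHESIS SPACE

Fix $T>0$ and $0<\varepsilon<1$. For a Lipschitz field $W$, solve $\dot z=W(z)/|W(z)|$ with $z(0)=x$, and freeze $z$ once it meets $\bar B_\varepsilon$ or a zero of $W$. With $\chi_\varepsilon$ the indicator of $\{|y|>\varepsilon\}$, set

$$\hat u_W(x)=\int_0^T\chi_\varepsilon(z)f(z)\,dt,\qquad \operatorname{Err}(u,\mathcal W)=\inf_{W\in\mathcal W}\|u-\hat u_W\|_{L^1(\mu)}.$$

This is the hypothesis space of the case study, except that we allow zeros. Some allowance is necessary: for $u=|x|$, every good approximation of $\tilde V_u=-x$ vanishes somewhere, by Brouwer's theorem. In parts (i) and (iii) of Theorem 3.1, no trajectory meets a zero outside $\bar B_\varepsilon$.

Wherever $u$ is differentiable, let $\tilde V_u(y)=-|y|\nabla u(y)/f(y)$.

**Definition 3.1.** *The uniform error $E(W)$ is the supremum of $|W-\tilde V_u|$ over the points of $B_\kappa$ where $\tilde V_u$ is defined. Set*

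$$K_h(y)=\overline{\operatorname{co}}\{\tilde V_u(y'):|y'-y|\le h\}+\bar B_h .$$

*The graph error is $E^*(W)=\inf\{h>0:W(y)\in K_h(y)\text{ for all }y\in B_\kappa\}$. The infima of these errors over a family $\mathcal W$ are denoted $E_{\mathcal W}$ and $E^*_{\mathcal W}$.*

The sets $K_h$ are the usual inner and outer perturbations of a discontinuous field (Filippov, 1988). We always have $E^*(W)\le E(W)$. If $\tilde V_u$ has a jump in $B_\kappa$, then $E(W)$ is at least half that jump for every $W$.

In contrast, mollifying $\tilde V_u$ at radius $h$ gives $E^*\le h$. So does piecewise affine interpolation on a mesh of diameter $h$. In particular, $E^*_{\mathcal W}=0$ whenever $\mathcal W$ is dense in $C(\bar B_\kappa;\mathbb R^d)$.

### 3.3 APPROXIMATION RATE AND ITS CONSEQUENCES

Define

$$M(x)=\max\{\,b|x|-aT,\ b\min(|x|,\varepsilon)\,\},\qquad \mathcal M(T,\varepsilon)=\int M\,d\mu .$$

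Integration in polar coordinates gives

$$\mathcal M(T,\varepsilon)\le\frac{ad}{2\kappa}(\kappa-T)_+^2+b\varepsilon.\tag{3}$$

**Theorem 3.1.** *Let $\mathcal W$ be any family of Lipschitz fields.*

*(i) Let $u\in\Sigma_1$. Every $W$ with $E=E(W)<\varepsilon$ satisfies*

$$-M(x)\le\hat u_W(x)-u(x)\le\frac{bE^2}{\sqrt{\varepsilon^2-E^2}}\qquad(x\in B_1).\tag{4}$$

*If $E_{\mathcal W}\le3\varepsilon/4$, then $\operatorname{Err}(u,\mathcal W)\le\mathcal M(T,\varepsilon)$.*

*(ii) Let $u\in\Sigma_2(\Lambda)$. If $E^*_{\mathcal W}<\varepsilon/4$, then*

$$\operatorname{Err}(u,\mathcal W)\le\mathcal M(T,\varepsilon)+C\,d\,(1+T)\,E^*_{\mathcal W},\tag{5}$$

*where $C$ depends only on $a,b,\Lambda$.*

*(iii) The supremum of $\operatorname{Err}(u,\mathcal W)$ over all $u\in\Sigma$ and all $\mathcal W$ with $E_{\mathcal W}\le3\varepsilon/4$ equals $\mathcal M(T,\varepsilon)$.*

*Proof idea.* An angular error $\vartheta$ wastes cost at the rate $f(1-\cos\vartheta)$, and integrating this gives (i).

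In (ii), a trajectory may slide along a ridge of $u$ and waste a fixed amount, however small $h=E^*(W)$ is. We must show that few trajectories do so. Suppose the optimal path from the source to $x$ remains optimal when prolonged by a fraction $\sigma$ of its cost. We prove that every perturbed trajectory from $x$ then wastes at most $C(h+(h/\sigma)^{4/3})$, provided $h/\sigma$ is small. The points with $\sigma<t$ have measure at most $Cdt$. Since $4/3>1$, integration gives a bound linear in $h$. See Appendix B.

For (iii), we corrugate a radial solution so that its characteristics are trapped in long channels of cost close to $a$. See Appendix C.1. □

Take $T=\kappa$ and $\varepsilon=4E_{\mathcal W}/3<1$. Part (i) then gives

$$\operatorname{Err}(u,\mathcal W)\le\tfrac43\,b\,E_{\mathcal W}$$

in every dimension, and (4) gives the same bound in the uniform norm. The estimate (1) gives only $O(E_{\mathcal W}^\gamma)$, under a stronger hypothesis. In the plane, (3) also lowers the normalized coefficient of $(\kappa-T)_+^2$ from $2a$ to $a/\kappa$.

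For viscosity solutions, $T=\kappa$ and $\varepsilon=5E^*_{\mathcal W}<1$ give an error of at most $CdE^*_{\mathcal W}$. The depth bound also extends to arbitrary costs.

**Corollary 3.2.** *If $\mathcal W$ is dense in $C(\bar B_\kappa;\mathbb R^d)$, then $\operatorname{Err}(u,\mathcal W)\le\mathcal M(T,\varepsilon)$ for every continuous cost.*

*Proof.* Let $g$ be a mollification of $f$ with $|g-f|\le\eta$ on $B_{\kappa+T}$. It takes values in $[a,b]$ and has bounded Hessian, so (5) applies to it with $E^*_{\mathcal W}=0$. Minimizers from $B_1$ have length at most $\kappa$. Replacing $g$ by $f$ therefore changes the solution on $B_1$ by at most $\kappa\eta$, and each $\hat u_W$ by at most $T\eta$. Let $\eta\to0$. □

## 4 NUMERICAL IMPLEMENTATION: FINITELY MANY LAYERS

The finite flow method of the case study replaces the flow by $N$ Euler steps of size $\Delta=T/N$. With the sharp indicator and the convention $0/0=0$, it reads

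$$z_0=x,\qquad z_{n+1}=z_n+\Delta\,\chi_\varepsilon(z_n)\frac{W(z_n)}{|W(z_n)|},\qquad \hat u_W^N(x)=\Delta\sum_{n<N}\chi_\varepsilon(z_n)f(z_n).$$

An Euler step evaluates the field at a nearby point, which the graph error already allows. No derivative of $W$ therefore enters the estimate.

**Theorem 4.1.** *If $u\in\Sigma_2(\Lambda)$ and $E^*_{\mathcal W}+T/N<\varepsilon/5$, then, with $C=C(a,b,\Lambda)$,*

$$\inf_{W\in\mathcal W}\|u-\hat u^N_W\|_{L^1(\mu)}\le\mathcal M(T,\varepsilon)+Cd(1+T)\Big(E^*_{\mathcal W}+\frac TN\Big).$$

The proof is in Appendix B.3.

## 5 EXAMPLES

The first example shows that the linear rate cannot be improved, and that the condition $E<\varepsilon$ cannot be relaxed to allow $E>\varepsilon$.

**Proposition 5.1.** *Let $f\equiv1$ and $0<E\le1/2$. There is a field with $E^*(W)\le E(W)=E$ such that $\|u-\hat u_W\|_{L^1(\mu)}\ge c_dE$ for all $T$ and $\varepsilon$. If $\varepsilon<E$, the error is at least $c_d$. Here $c_d>0$ depends only on $d$.*

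The second shows that Theorem 3.1(ii) fails for Lipschitz costs.

**Proposition 5.2.** *There are a Lipschitz cost with values in $[1/2,2]$, a constant $c>0$, and Lipschitz fields $W_h$ with $E^*(W_h)\le4h$, such that $\|u-\hat u_{W_h}\|_{L^1(\mu)}\ge c$ whenever $T\ge4$ and $0<h<\varepsilon<c$.*

In this example a set of characteristics of positive measure merges into one line, which then runs into a ridge. Both propositions are proved in Appendix C.

## 6 LIMITATIONS AND FUTURE WORK

The constant in (5) may grow quickly with $\kappa$ and $\Lambda$, and we do not know whether the factor $d$ is necessary. The lower bounds are worst-case statements over $\mathcal W$, so a particular rich family may do better. The width needed to make $E^*_{\mathcal W}$ small can still be exponential in $d$, and we do not analyze training. Anisotropic Hamilton–Jacobi equations are a natural next case.

## REFERENCES

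P. Albano, P. Cannarsa, K. T. Nguyen, and C. Sinestrari. Singular gradient flow of the distance function and homotopy equivalence. *Math. Ann.*, 2013. arXiv:1109.5375.

F. Ancona and A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 24:279–310, 2007.

Anonymous. Rate of approximation by flows: a case study on the eikonal equation. Manuscript, n.d.

P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

J. Cheng, Q. Li, T. Lin, and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

M. Jones and M. M. Peet. Bounding the error of value functions in Sobolev norm yields bounds on suboptimality of controller performance. arXiv:2502.15421, 2025.

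K. Kunisch and D. Vásquez-Varas. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981, 2023.

Q. Li, T. Lin, and Z. Shen. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.*, 2022.

J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.

S. Ohta. On the measure contraction property of metric measure spaces. *Comment. Math. Helv.*, 82:805–828, 2007.

A. Petrunin. Semiconcave functions in Alexandrov's geometry. *Surveys in Differential Geometry*, XI, 2007.

D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 65:735–773, 2023.

# A PROPERTIES OF THE EIKONAL EQUATION

## A.1 VARIATIONAL FORMULATION

The function $\rho_w(y)$ is a metric lying between $a|y-w|$ and $b|y-w|$. Its slope at $y$ is at most $f(y)$, with equality along a minimizer. Hence $|\nabla\rho_w|=f$ at points of differentiability.

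Let $\partial^*\rho_w(y)$ be the set of limits of gradients at points tending to $y$, and let $\partial\rho_w(y)$ be its convex hull. All elements of $\partial^*\rho_w(y)$ have norm $f(y)$.

The map $\partial u$ is bounded and upper semicontinuous, with nonempty compact convex values. For any such map, the inclusion $\dot y\in\partial u(y)$ has a global Lipschitz solution from every initial point (Filippov, 1988, §7).

**Lemma A.1.** *Let $v\ge0$ be Lipschitz, with $v(0)=0$ and $|\nabla v|=f$ almost everywhere. Suppose that at each $y\ne0$ it has one-sided derivative $-f(y)$ in some unit direction. Then $v=u$.*

*Proof.* Mollifying $v$ and integrating along curves gives $v\le u$. For $0<\theta<1$, the coercive function $v+\theta\rho_x$ has a direction of strict decrease at each $y\ne0$. Its minimum is therefore at $0$, so $\theta u(x)\le v(x)$. Let $\theta\to1$. □

## A.2 SEMICONCAVE COSTS

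Here and in Appendices B.2–B.3 we assume $u\in\Sigma_2(\Lambda)$. **All positive constants $C,c$ in these parts depend only on $a,b,\Lambda$.**

If $g$ is a supergradient of $f$ at $y$, then $a\le f(y+\xi)\le f(y)+g\cdot\xi+\frac\Lambda2|\xi|^2$ for all $\xi$. Thus $|g|^2\le2\Lambda(b-a)$, and $f$ is $C$-Lipschitz. It follows that $F=f^2$ is $C$-Lipschitz and satisfies

$$F(y+\xi)\le F(y)+G(y)\cdot\xi+C|\xi|^2$$

for a bounded Borel field $G$.

**Lemma A.2.** *Let $0<\rho=\rho_w(y)<4b$ and $q\in\partial\rho_w(y)$. For all $\xi\in\mathbb R^d$,*

$$\rho_w(y+\xi)^2\le\rho^2+2\rho\,q\cdot\xi+\big(f(y)^2+C\rho+C|\xi|\big)|\xi|^2,\tag{6}$$

$$\rho_w(y+\xi)\le\rho+q\cdot\xi+\frac{f(y)^2}2\Big(\frac1\rho+C\Big)|\xi|^2.\tag{7}$$

*Moreover, for $0<|y|\le1$ and $p\in\partial u(y)$,*

$$\big|\,|y|\,p/f(y)-y\,\big|\le C|y|^2.\tag{8}$$

*Proof.* Parametrize a minimizer from $w$ to $y$ so that $f(z)|\dot z|=\rho$. By Cauchy–Schwarz,

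$$\rho_w(y+\xi)^2\le\int_0^1F(z+t\xi)\,|\dot z+\xi|^2dt .$$

Since $|\dot z|$ and $|z-y|$ are at most $\rho/a$,

$$\begin{aligned}F(z+t\xi)|\dot z|^2&\le\rho^2+t|\dot z|^2G(z)\cdot\xi+C\rho^2|\xi|^2,\\ 2F(z+t\xi)\,\dot z\cdot\xi&\le2F(z)\,\dot z\cdot\xi+C\rho|\xi|^2,\\ F(z+t\xi)|\xi|^2&\le(F(y)+C\rho+C|\xi|)|\xi|^2.\end{aligned}$$

This gives (6) for some vector $q$. At a point of differentiability that vector must be the gradient. Taking limits and convex combinations gives (6) for all $q\in\partial\rho_w(y)$.

For $|\xi|\le4b\rho/a^2$, (7) follows from (6) and $\sqrt X\le\rho+(X-\rho^2)/(2\rho)$. For larger $\xi$ it follows from

$$\rho_w(y+\xi)-\rho-q\cdot\xi\le2b|\xi|\le a^2|\xi|^2/(2\rho).$$

A minimizer from $0$ to $y'$ stays in $\bar B_{\kappa|y'|}$, so $u(y')=f(0)|y'|+O(|y'|^2)$. Inserting this in (6) with $w=0$ gives $(f(0)^2y-u(y)p)\cdot\xi\le C|y|^3$ whenever $|\xi|=|y|$. Hence $|u(y)p-f(0)^2y|\le C|y|^2$. Multiplying by $|y|/(u(y)f(y))=f(0)^{-2}+O(|y|)$ gives (8). □

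Applying (7) on both sides of a time of differentiability yields a chain rule. For a Lipschitz curve $z$ in $\{0<\rho_w<4b\}$ and almost every $t$,

$$(\rho_w\circ z)'(t)=q\cdot\dot z(t)\quad\text{for all }q\in\partial\rho_w(z(t)).\tag{9}$$

## A.3 EXTENSION OF CHARACTERISTICS

For $x\ne0$, let $\sigma(x)$ be the largest $s\in[0,1]$ for which some $w$ satisfies

$$\rho_w(x)=s\,u(x),\qquad u(w)=(1+s)u(x).\tag{10}$$

By compactness the maximum exists and $\sigma$ is upper semicontinuous. If (10) holds for some $s$, it holds for every smaller $s\ge0$, by moving $w$ along a minimizer to $x$.

**Lemma A.3.** *For all $s>0$, $\mu\{\sigma<s\}\le Cds$.*

*Proof.* We may assume $s\le1$. Put $\theta=s/a^2$. For $0<|w|<e^{-b^2\theta}$, let $z_w$ follow a minimizer from $w$ towards $0$ at speed $uf$. This speed is at most $b^2|z_w|$, so $z_w$ stays in $B_1$ up to time $\theta$.

We have $(u\circ z_w)'=-f^2u$. Therefore $u(w)\ge(1+s)u(z_w(\theta))>0$, and $\sigma(z_w(\theta))\ge s$. By (9) and equality in Cauchy–Schwarz, $\dot z_w=-u(z_w)p$ with $p\in\partial u(z_w)$ almost everywhere.

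Adding (6) at two points $y,y'\in B_1\setminus\{0\}$ gives

$$(u(y)p-u(y')p')\cdot(y-y')\le C|y-y'|^2$$

for $p\in\partial u(y)$ and $p'\in\partial u(y')$. Gronwall's inequality yields $|w-w'|\le e^{C\theta}|z_w(\theta)-z_{w'}(\theta)|$.

Thus an $e^{C\theta}$-Lipschitz map sends a subset of $B_1\cap\{\sigma\ge s\}$ onto the punctured ball of radius $e^{-b^2\theta}$. Consequently $\mu\{\sigma\ge s\}\ge e^{-Cds}\ge1-Cds$. □

# B PROPOSITIONS AND PROOFS

## B.1 PROOF OF THEOREM 3.1(i)

For a 1-Lipschitz curve $z:[0,S]\to\mathbb R^d$ starting at $x$, define its cost and its *excess* by

$$I=\int_0^Sf(z)\,dt,\qquad e=I+u(z(S))-u(x)=\int_0^S\big(f(z)+(u\circ z)'\big)dt .$$

The last integrand is nonnegative. Suppose $\varepsilon<|x|<1$, and either $S=T$ or $|z(S)|\le\varepsilon$. Then

$$-M(x)\le I-u(x)\le e.\tag{11}$$

Indeed, $I\ge aT$ in the first case and $I\ge u(x)-b\varepsilon$ in the second. For $|x|\le\varepsilon$ every approximant vanishes and $u(x)\le M(x)$, so these points need no further attention.

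Now let $u\in\Sigma_1$, and follow $W$ until time $T$ or until it reaches $\bar B_\varepsilon$. While $z\in B_\kappa$, we have $|\tilde V_u(z)|=|z|>E$. Hence $W(z)\neq0$, and the angle $\vartheta$ between the two fields is acute, with

$$\sin\vartheta\le\frac E{|z|}\le\frac E{\max(\varepsilon,u(z)/b)} .$$

Since $(u\circ z)'=-f\cos\vartheta<0$, we have $|z|\le u(x)/a<\kappa$ throughout. Using $s=u(z)/b$ as the variable of integration,

$$e\le b\varepsilon\Big(\frac{\varepsilon}{\sqrt{\varepsilon^2-E^2}}-1\Big)+b\int_\varepsilon^\infty\Big(\frac s{\sqrt{s^2-E^2}}-1\Big)ds=\frac{bE^2}{\sqrt{\varepsilon^2-E^2}} .$$

Together with (11), this proves (4). If $E_{\mathcal W}\le3\varepsilon/4$, choose $W$ with $E(W)\le0.78\,\varepsilon$. Then $e\le b\varepsilon$, and $|u-\hat u_W|\le M$ on $B_1$. □

## B.2 EXCESS COST OF PERTURBED CHARACTERISTICS

Call a Lipschitz curve $z:[0,S]\to\{|y|\ge4h\}$ an *$h$-curve* if there is a measurable $v$ such that, for almost every $t$:

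- $\dot z(t)=v(t)/|v(t)|$, with $0/0=0$;
- $v(t)\in K_h(z(t))$ if $z([0,t])\subset B_\kappa$.

**Proposition B.1.** *There is $H_0>0$, depending only on $a,b,\Lambda$, with the following property. If $x\in B_1\setminus\{0\}$ and $H=h/\sigma(x)\le H_0$, then every $h$-curve starting at $x$ has excess $e\le C(h+H^{4/3})$.*

Write $\sigma=\sigma(x)$, take $w$ as in (10) with $s=\sigma$, and put $U=u(w)<2b$. On $\Omega=\{0<\rho_w<U\}$ define

$$r=\rho_w,\qquad m=U-r,\qquad D=u-m,\qquad \lambda=\frac{rm}U,\qquad \alpha=\sqrt{\frac D\lambda},\qquad \delta=\alpha+\frac h\lambda .$$

The quantity $D(y)\ge0$ is the extra cost of going from $w$ to the source through $y$, and $D(x)=0$. The function $\lambda$ is the local length scale, and $\delta$ will bound the angular error.

We have $1/\lambda=1/r+1/m$ and $\lambda\le m\le u<4b$. The functions $r,m,\lambda$ are $b$-Lipschitz. Hence the closed ball of radius $\lambda(y)/(2b)$ around $y\in\Omega$ lies in $\Omega$. On that ball, each of the three functions is between $1/2$ and $3/2$ times its value at $y$.

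Let $p\in\partial u(y)$ and $q\in\partial r(y)$. Adding (7) for $u$ and for $r$ gives, with a fixed constant $k_0$,

$$0\le D(y+\xi)\le D+(p+q)\cdot\xi+\frac{f^2}2\Big(\frac1\lambda+k_0\Big)|\xi|^2 .$$

Minimizing over $\xi$,

$$|p+q|^2\le2f^2\Big(\frac1\lambda+k_0\Big)D\le C\alpha^2.\tag{12}$$

The quantity we will follow along the curve is

$$\Theta=e^{-k_0r/2}\,\frac{\alpha\lambda}r,\qquad\text{so that}\qquad \Theta^2=e^{-k_0r}\frac{Dm}{rU}.$$

By (12), $|\nabla D|\le C\sqrt{D/\lambda}$ almost everywhere. Considering $\sqrt{D+\eta}$ with $\eta\downarrow0$ shows that $\sqrt D$ is locally Lipschitz, with gradient at most $C\lambda^{-1/2}$. The product rule then gives

$$|\nabla\alpha|\le\frac{C(1+\alpha)}\lambda,\qquad|\nabla\Theta|\le\frac{C(1+\alpha)}r\qquad\text{a.e. in }\Omega.\tag{13}$$

**Lemma B.2.** *Let $y\in\Omega$, $h\le\lambda(y)/(2b)$, $v\in K_h(y)$ and $P=-f(y)v/|y|$. For all $p\in\partial u(y)$ and $q\in\partial r(y)$,*

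$$|P-p|+|P+q|\le C\delta(y).\tag{14}$$

*If $\bar y\in\Omega$, $\lambda(\bar y)\ge\lambda(y)/3$ and $\bar p\in\partial u(\bar y)$, then*

$$(P-\bar p)\cdot(y-\bar y)\le\frac C{\lambda(y)}|y-\bar y|^2+Ch\,\delta(y).\tag{15}$$

*Proof.* Functions without arguments are evaluated at $y$. The function $|\cdot|/f$ is $C$-Lipschitz on $B_{4\kappa}$, and $|y|\ge\lambda/b$. So $P$ lies within $Ch/\lambda$ of the closed convex hull of the vectors $p'=\nabla u(y')$ with $|y'-y|\le h$. Both claims are convex in $P$, and a change of size $Ch/\lambda$ affects only their constants. It therefore suffices to treat $P=p'$.

Apply (7) to $u$ from $y$ to $y'$, to $u$ from $y'$ to $y'+\xi$, and to $r$ from $y$ to $y'+\xi$. Adding these and using (12),

$$0\le D(y'+\xi)\le D+C\alpha h+\frac{Ch^2}\lambda+(p'+q)\cdot\xi+\frac C\lambda|\xi|^2 .$$

Minimizing over $\xi$ gives $|p'+q|\le C\delta$. With (12), this proves (14).

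Next apply (7) to $u$ along the cycle $y\to y'\to\bar y\to y$ and add:

$$(p'-\bar p)\cdot(y-\bar y)\le(p-p')\cdot(y'-y)+\frac C\lambda\big(|y-\bar y|^2+h^2\big).$$

Now (15) follows from (14). □

**Lemma B.3.** *There are constants $\delta_0\in(0,1]$ and $c_1>0$ with the following property. Suppose an $h$-curve has stayed in $B_\kappa$ and is now at $y_0\in\Omega$, with $u(y_0)<b$ and $\delta(y_0)\le\delta_0$. Then for the next $c_1\lambda(y_0)$ units of time, or until it ends, the curve stays in $B_\kappa$ and within distance $\lambda(y_0)/(2b)$ of $y_0$. During this time it satisfies*

$$(u\circ z)'\le-\frac a2,\qquad(r\circ z)'\ge\frac a2,\qquad f(z)+(u\circ z)'\le C\delta(z)^2\quad\text{a.e.},\tag{16}$$

$$\sqrt{\Theta(z)}\le\sqrt{\Theta(y_0)}+C\sqrt{h/r(y_0)}.\tag{17}$$

*Proof.* Restart time at $0$, and write $\lambda_0,r_0$ for the values at $y_0$.

*Choice of constants.* Choose $\delta_0\le1/4$ so small that $\delta\le4\delta_0$ implies three things: $h\le\lambda/(2b)$, the right side of (14) is at most $a/2$, and $(1/\lambda+k_0)D\le1$. By (13) there is $c_0\le1/(2b)$ such that $\delta\le4\delta_0$ on the ball $\mathcal B$ of radius $c_0\lambda_0$ around $y_0$. On $\mathcal B$, the function $\Theta$ is $C/r_0$-Lipschitz. Set $c_1=c_0/(2+2\kappa)$. Then $z$ stays in $\mathcal B$.

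*Proof of (16).* While the curve remains in $B_\kappa$, define $P(t)$ from $v(t)$ as in Lemma B.2. Use (14) with $p\in\partial^*u$ and $q\in\partial^*r$, both of norm $f\ge a$. We get $|P|\ge a/2$ and $\dot z=-P/|P|$. The angles that $\dot z$ makes with $-p$ and with $q$ are at most $\min(\pi/6,C\delta)$. By (9), this gives (16). Since $u$ decreases, $|z|\le u(y_0)/a<\kappa$, so the curve does not leave $B_\kappa$.

*Comparison with an exact flow.* Let $A=\Theta(z(t_1))$ be the maximum of $\Theta(z)$ over the time interval. Solve $\dot y\in\partial u(y)$ from $z(t_1)$, then reverse and rescale time. This gives a curve $\bar z$ on $[0,t_1]$ with

$$\bar z(t_1)=z(t_1),\qquad\dot{\bar z}=-\bar p/|P|,\qquad\bar p(t)\in\partial u(\bar z(t)).$$

Its speed is at most $2\kappa$, so it stays in $\mathcal B$.

We claim that $\Theta(\bar z)$ is nonincreasing. At the point $\bar z(t)$ choose $q\in\partial^*r$, and put $\beta=1+\bar p\cdot q/f^2$. For $p\in\partial^*u$ we have $1+p\cdot q/f^2=|p+q|^2/(2f^2)$. Taking convex combinations in (12) therefore gives

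$$\beta\le\Big(\frac1r+\frac1m+k_0\Big)D\le1 .$$

By (9) and $|\bar p|\ge f(1-\beta)$, the derivatives along $\bar z$ satisfy

$$r'=\frac{f^2(1-\beta)}{|P|}\ge0,\qquad u'=-\frac{|\bar p|^2}{|P|}\le-(1-\beta)r' .$$

Hence $D'\le\beta r'\le(1/r+1/m+k_0)Dr'$. This says exactly that $(\Theta^2)'\le0$, which proves the claim.

Along $z$ we have $\alpha\lambda\le CAr_0$. So (15) gives

$$-\frac d{dt}|z-\bar z|^2=\frac{2(P-\bar p)\cdot(z-\bar z)}{|P|}\le\frac C{\lambda_0}\big(|z-\bar z|^2+hAr_0+h^2\big).$$

Gronwall's inequality, applied backwards from $t_1\le c_1\lambda_0$, yields $|y_0-\bar z(0)|^2\le C(hAr_0+h^2)$. Therefore

$$A\le\Theta(\bar z(0))\le\Theta(y_0)+C\sqrt{Ah/r_0}+Ch/r_0 .$$

Solving this quadratic inequality for $\sqrt A$ proves (17). □

*Proof of Proposition B.1.* Take $H_0\le1/3$ and write $\ell=\log(1/H)\ge1$. The argument stops whenever the curve ends.

*Away from the source.* We apply Lemma B.3 successively at $y_0=x,y_1,y_2,\dots$, where $y_{j+1}$ is the endpoint of the $j$-th time interval. We continue as long as $m(y_j)\ge\sqrt H$. We must check inductively that $\delta(y_j)\le\delta_0$.

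Since $r$ increases from $r(x)=\sigma u(x)\ge\sigma U/2$, we have $h/\lambda\le2H/m$ on all these intervals. As $\alpha(x)=0$, the induction starts if $2\sqrt{H_0}\le\delta_0$.

Suppose the lemma applies at $y_0,\dots,y_j$, and put $Q=r/m$. Along the curve $(\log Q)'=r'/\lambda$, so (16) shows that each complete interval increases $\log Q$ by at least $c$. Since $Q(x)=\sigma$, we obtain $Q(y_i)\ge\sigma e^{ci}$. On the other hand $Q(y_j)\le2b/\sqrt H$, so

$$j+1\le C\big(\ell+\log(1/\sigma)\big)\le C\ell\,\sigma^{-1/2}.$$

Now sum (17), using $\Theta(x)=0$ and $1/r=(1+1/Q)/U$. Throughout the $j$-th interval,

$$\sqrt\Theta\le C\sqrt{\frac hU}\sum_{i=0}^j\big(1+Q(y_i)^{-1/2}\big)\le C\ell\sqrt{\frac HU}.$$

Since $\alpha\le CU\Theta/m$, it follows that

$$\delta\le\frac{CH\ell^2}m.\tag{18}$$

On this interval $m\ge\sqrt H/2$. Hence $\delta\le C\sqrt H\ell^2\le\delta_0$ if $H_0$ is small, which closes the induction.

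The bound on $j$ shows that the process ends. By (16) and (18), the excess accumulated during it is at most

$$CH^2\ell^4\int_{\sqrt H/2}^\infty\frac{dm}{m^2}\le CH^{3/2}\ell^4\le CH^{4/3}.$$

If the curve has not ended, it is now at a point with $m<\sqrt H$ and $\alpha\le1$. At that point $u=m+\alpha^2\lambda<2\sqrt H$. This also covers the case $u(x)<\sqrt H$, in which no interval is used.

*Near the source.* While $u(z)<2\sqrt H$, we have $4h\le|z|\le2\sqrt H/a$. Let $p\in\partial^*u(z)$. By (8) and the definition of $K_h$,

$$\big|v+|z|p/f(z)\big|\le2h+C|z|^2\le\tfrac34|z|$$

if $H_0$ is small. So $v\ne0$, and the angle $\vartheta$ between $\dot z$ and $-p$ is acute, with

$$\sin\vartheta\le\min\{3/4,\ C(h/u+u)\}.$$

Thus $u$ keeps decreasing, and these bounds persist. Using $u\ge4ah$ as the variable of integration, the remaining excess is

$$\int(\sec\vartheta-1)\,du\le C\int_{4ah}^{\infty}\frac{h^2}{u^2}\,du+C\int_0^{2\sqrt H}u^2du\le C(h+H^{3/2}).$$

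Adding the two contributions proves the proposition. □

## B.3 PROOF OF THEOREMS 3.1(ii) AND 4.1

Choose $W\in\mathcal W$ and $h$ with $E^*(W)<h<\varepsilon/4$. For $\varepsilon<|x|<1$, the trajectory up to time $T$, or up to its arrival at $\bar B_\varepsilon$, is an $h$-curve. Put $H(x)=h/\sigma(x)$. By (11), Proposition B.1 and $\hat u_W\le bT$,

$$|u-\hat u_W|\le M+Ch+CH^{4/3}\mathbf 1_{H\le H_0}+bT\,\mathbf 1_{H>H_0}.\tag{19}$$

Lemma A.3 gives $\mu\{H>t\}\le Cdh/t$. Hence $\mu\{H>H_0\}\le Cdh$, and

$$\int_{H\le H_0}H^{4/3}d\mu\le\frac43\int_0^{H_0}t^{1/3}\,\frac{Cdh}t\,dt\le Cdh .$$

Integrating (19) and letting $h\downarrow E^*_{\mathcal W}$ proves (5).

For Theorem 4.1, choose $W$ and $h$ with $E^*(W)+\Delta<h<\varepsilon/5$. Interpolate the nodes linearly, up to time $T$ or up to the first node in $\bar B_\varepsilon$. The resulting polygon satisfies $|z|\ge\varepsilon-\Delta\ge4h$. On its $n$-th segment, $W(z_n)\in K_{h-\Delta}(z_n)\subset K_h(z(t))$ if $z_n\in B_\kappa$.

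The polygon is therefore an $h$-curve, and (19) holds with its cost $I$ in place of $\hat u_W$. Finally $|I-\hat u_W^N|\le CT\Delta$, because $f$ is $C$-Lipschitz. Integrate, and let $h\downarrow E^*_{\mathcal W}+\Delta$. □

# C DETAILS OF THE EXAMPLES

## C.1 PROOF OF THEOREM 3.1(iii)

The upper bound is part (i). For the lower bound we use $\mathcal W=\{\tilde V_u\}$. If $a=b$, then $u=b|x|$ gives equality. Otherwise we use a corrugation in the manner of Nash (1954).

Fix $1<k<\kappa$, $ka<\beta<b$, and a small $\eta>0$ with $\beta(1+\eta)<b$. In this subsection $r=|x|$, $n=x/r$ and $\psi=\arcsin(x_d/r)$. Off the $x_d$-axis, $\nabla\psi\perp n$ and $|\nabla\psi|=1/r$.

Choose a smooth function $\nu(r)$ such that $J=(1+r^2\nu'^2)^{1/2}$ satisfies

$$J\le k,\qquad\int_\varepsilon^1(k-J)\,dr\le\eta,\qquad|\nu|\le\eta\ \text{ on }[\varepsilon,1].$$

A smoothed, rapid zigzag with slopes $\pm\sqrt{k^2-1}/r$ has these properties. Put

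$$\phi=\psi+\nu(r),\qquad A=\frac{n\cdot\nabla\phi}{|\nabla\phi|^2},\qquad n^\perp=A\nabla\phi,\qquad n^\top=n-n^\perp .$$

Then $n^\top\perp\nabla\phi$ and $|n^\top|=1/J\ge1/k$.

Let $g$ be smooth and 1-periodic, with $g(0)=0$, $g'(0)=1$ and $-\eta\le g'\le1$. Let $0\le\omega\le1$ be smooth, compactly supported off the axis, and equal to 1 near

$$R=\{\varepsilon\le r\le1,\ |\psi|\le\pi/2-\eta\}.$$

For small $s>0$ define $u_s=\beta\big(r-s\,\omega A\,g(\phi/s)\big)$. Then

$$\nabla u_s=\beta\big(n^\top+(1-\omega g'(\phi/s))\,n^\perp\big)+O(s).$$

The norm of the leading term lies in $[\beta/k,\beta(1+\eta)]\subset(a,b)$. So $u_s\in\Sigma$ for small $s$, by Lemma A.1. The field $\tilde V_{u_s}$ is smooth and equals $-x$ off the support of $\omega$, so it is Lipschitz.

Near $R$, on each hypersurface $\phi\in s\mathbb Z$, we have exactly $\nabla u_s=\beta n^\top$. This vector is tangent to the hypersurface, so trajectories cannot cross it.

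Fix $x$ with $\varepsilon<|x|<1$ and $|\psi(x)|<\pi/2-4\eta$, and let $z_s$ be its stopped trajectory. While $z_s$ is in $R$, we have $|\phi(z_s)-\phi(x)|\le s$, and hence $|\psi(z_s)-\psi(x)|\le2\eta+s$. Also $|z_s|\le|x|+O(s)$, because $u_s$ decreases. So for small $s$ the trajectory stays in $R$.

As $s\to0$, the curves $z_s$ are precompact in the uniform norm. Every limit $z$ is 1-Lipschitz and keeps $\phi$ constant. Thus $1\ge\dot r^2+r^2\dot\psi^2=J^2\dot r^2$ along $z$, which gives $T\ge k(|x|-|z(T)|)-\eta$. The error at $x$ equals $u_s(z_s(T))$, so its lower limit is at least

$$\beta\max\{\varepsilon,\ |x|-(T+\eta)/k\}.$$

For $|x|\le\varepsilon$ the error tends to $\beta|x|$. Apply Fatou's lemma, let $\eta\to0$, and then let $k\to\kappa$, which forces $\beta\to b$. The lower bound tends to $\mathcal M(T,\varepsilon)$. □

## C.2 PROOF OF PROPOSITION 5.1

Here $u=|x|$. Take $W(x)=-x+Ex/\max(|x|,E)$, so that $E(W)=E$.

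If $\varepsilon<E$, no trajectory enters $\bar B_\varepsilon$ from outside. Then $\hat u_W=T$ on $\{|x|>1/2\}$, and the error is at least $\inf_{T>0}\int_{|x|>1/2}\big|T-|x|\big|\,d\mu>0$.

If $\varepsilon\ge E$, then $\hat u_W\le(|x|-E)_+$. The error is then at least $E\,\mu\{|x|>1/2\}\ge3E/4$. □

## C.3 PROOF OF PROPOSITION 5.2

*The solution.* Write $x=(s,x')\in\mathbb R\times\mathbb R^{d-1}$ and $y=|x'|$. Take nonzero smooth functions $k_1,k_2\ge0$, compactly supported in $(1/2,3/4)$ and $(1/4,1/2)$ respectively. Take a smooth compactly supported $\omega$ equal to 1 on $[0,2]$. For a small fixed $\nu>0$ put

$$u=|x|+\nu\,\omega(y)\big(k_1(s)y^{3/2}-k_2(s)y\big),\qquad f=(u_s^2+u_y^2)^{1/2},$$

where subscripts now denote partial derivatives. For $y\le2$,

$$u_y=y/|x|+\tfrac32\nu k_1\sqrt y-\nu k_2 .$$

Since $k_1k_2=0$, the function $u_y^2$ is locally Lipschitz away from the origin, and so is $u_s$. Also $f=1$ off the support of the perturbation. For small $\nu$, therefore, $f$ is a Lipschitz cost with values in $[1/2,2]$, we have $u\ge0$, and $u_s\ge1/2$ on $\{1/4\le s\le1,\ y\le1/10\}$. On the axis $u_y\le0$, so Lemma A.1 shows that $u$ is the solution for $f$.

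*The fields.* Let $\zeta:[0,\infty)\to[0,1]$ be smooth, with $\zeta=0$ on $[0,1]$ and $\zeta=1$ on $[2,\infty)$. Let $\iota:\mathbb R\to[1,2]$ be smooth and nondecreasing, equal to 1 for $s\le1/2$ and to 2 on the support of $k_1$. Writing $\tilde V_u=(\tilde V_1,\tilde V')$, set

$$W_h=\big(\tilde V_1,\ \zeta(\iota(s)y/h)\,\tilde V'\big).$$

This field extends to a Lipschitz field on $\mathbb R^d$. It differs from $\tilde V_u$ only where $y<2h$. There it is a convex combination of $\tilde V_u(s,x')$ and $\tilde V_u(s,-x')$, or a limit of such combinations. Thus $E^*(W_h)\le4h$.

*The trajectories.* Consider initial points with

$$3/4<s<4/5,\qquad0<y<1/10,\qquad\sqrt y<\tfrac38\nu\textstyle\int k_1 .$$

They form a set of positive measure that does not depend on $h$. Along their trajectories $s$ decreases, and $y$ does not increase while $s\ge1/2$. As long as also $y\ge h$,

$$\frac{d\sqrt y}{ds}=\frac{\zeta\,u_y}{2\sqrt y\,u_s}\ge\tfrac38\nu k_1(s).$$

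Hence $y\le h$ when $s=1/2$. From then on the trajectory is parallel to the axis, and it reaches $\bar B_\varepsilon$ if $h<\varepsilon$.

For $\varepsilon<1/4$, the excess of the full trajectory is at least

$$\int_{1/4}^{1/2}(f-u_s)\,ds\ge\frac14\int_{1/4}^{1/2}u_y^2\,ds\ge\frac{\nu^2}8\int k_2^2=:e_0,$$

once $h$ is small. If the trajectory arrives by time $T$, then $\hat u_{W_h}-u\ge e_0-\varepsilon$. Otherwise $\hat u_{W_h}\ge T/2\ge2$, while $u(x)\le2|x|<1.8$. In both cases the error on this set is bounded below by a positive constant when $\varepsilon$ is small. □
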